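# Tight Bounds for Distributed Fractional and Bipartite Matching at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the quality of a distributed matching depends on the number $k$ of communication rounds. The lower bound $\Omega(n^{c/k^2}/k)$ of Kuhn, Moscibroda, and Wattenhofer becomes void once $k$ exceeds a constant times $\sqrt{\log n/\log\log n}$. We continue the trade-off beyond that point. For $2\le k\le n/2-3$, every $k$-round algorithm for maximum matching, minimum vertex cover, or their fractional versions has approximation ratio at least

$$1+\Omega\left(\frac1k\sqrt{\frac{\log n}{\log k}}\right),$$

even in bipartite graphs. For $\ln^5 n\le k\le n$, we attain this ratio in expectation in $O(k)$ rounds, for fractional matching in all graphs and for integral matching in bipartite graphs. For these two problems and $1/n\le\varepsilon\le\ln^{-5}n$, a $(1+\varepsilon)$-approximation therefore takes $\Theta(\varepsilon^{-1}\sqrt{\log n/\log(1/\varepsilon)})$ rounds. For constant ratios, we obtain a short new proof of the known lower bound, but do not raise it.

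## 1 Introduction

A node that communicates for $k$ rounds learns only its $k$-neighborhood. How much of a global optimum is lost through this restriction is a basic question of distributed computing, and maximum matching is one of its standard test cases.

Kuhn, Moscibroda, and Wattenhofer [15, 16] proved that $k$ rounds cannot approximate even fractional matching better than $\Omega(n^{c/k^2}/k)$ in graphs with $n$ nodes. A constant ratio thus needs $\Omega(\sqrt{\log n/\log\log n})$ rounds. Their theorem does not distinguish a $(1+\varepsilon)$-approximation from a $2$-approximation. The only other lower bound we know of for small $\varepsilon$ is $\Omega(1/\varepsilon)$, which holds on paths [3]. In terms of $n$ and $\varepsilon$, the best upper bound for small $\varepsilon$ has been $O(\log n/\varepsilon)$, obtained by cutting the network into clusters of small diameter [16].

In this paper we show that the two lower bounds essentially multiply. For every $1/n\le\varepsilon\le1$, a $(1+\varepsilon)$-approximation requires

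$$\Omega\left(\frac1\varepsilon\sqrt{\frac{\log n}{\log(\varepsilon^{-1}\log n)}}\right)$$

rounds. For $\varepsilon\ge1/\mathrm{polylog}\,n$, this is the bound of [15] times $1/\varepsilon$. The hard graphs are products of paths and have many short cycles. The proof needs neither cluster trees nor high girth.

We also prove that the new bound is optimal up to a constant factor when $1/n\le\varepsilon\le\ln^{-5}n$. This holds for fractional matching in arbitrary graphs and for integral matching in bipartite graphs, with the ratio measured in expectation. In this range, our algorithm is faster than the clustering approach by a factor of order $\sqrt{\log n\log(1/\varepsilon)}$. In particular, for $\varepsilon=\ln^{-5}n$ the complexity is $\Theta(\varepsilon^{-1}\sqrt{\log n/\log\log n})$. At this accuracy, the function found in [15] is exactly the right dependence on $n$, including its $\log\log n$ term.

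Our results do not narrow the gap for constant $\varepsilon$. For $k$ well below $\sqrt{\log n/\log\log n}$, the bound of [15] remains stronger than ours.

Section 2 reviews earlier work and Section 3 fixes the model. The lower bound is proved in Section 4. Section 5 develops the algorithm for fractional matching, and Section 6 rounds its output and combines the two bounds. Section 7 lists what remains open.

## 2 Related Work

The construction of [15, 16] also gives an $\Omega(\log\Delta/\log\log\Delta)$ bound in terms of the maximum degree $\Delta$, which is tight for constant ratios [2]. Coupette and Lenzen [8] simplified its proof. In terms of $n$, Davies-Peck [9] recently obtained $(2+\varepsilon)$-approximations in $O(\log n/\log^2\log n)$ rounds for constant $\varepsilon$. As in our algorithm, clusters there optimize on behalf of their edges. Khoury and Schild proved lower bounds of $\Omega(\sqrt{\log n})$ for maximal matching [13] and $\Omega(\log n/\log\log n)$ for maximal independent set [14]. Neither applies to approximate matching.

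For small $\varepsilon$, fractional matching can be approximated in $O(\varepsilon^{-2}\log\Delta)$ rounds [1], and Cohen and Roghani [7] made the dependence on $1/\varepsilon$ linear. Network decompositions [17, 18] give $O(\log n/\varepsilon)$ rounds for all packing problems, in expectation. That bound is optimal for several integral problems, among them independent set and vertex cover; see Chang and Li [5].

We borrow a number of ideas. The way in which $m$ factors amplify a bias by $\sqrt m$ is familiar from Raz's counterexample to strong parallel repetition [21]. Our algorithm uses crown reductions [6], Nesterov's acceleration [20] in the form given by Tseng [23], Chebyshev approximation [22], and rounding along trails [10, 12]. Comparing random walks from adjacent nodes through their entropy is a known method [4]. The heat kernel calculation in Lemma 5.4 is of the kind used by Gurel-Gurevich, Nachmias, and Sachdeva [11] to bound the localization of electrical flows. Our contribution on the algorithmic side is to use such estimates to choose a preconditioner locally, before the optimum is known.

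## 3 Model

We work in the synchronous message passing (LOCAL) model. Nodes have unique identifiers, know $n$, and may use random bits. Messages and local computations are unbounded.

For an edge vector $x\ge0$, let $|x|=\sum_e x_e$, and call $x(v)=\sum_{e\ni v}x_e$ the *load* of $v$. The fractional maximum matching problem (FMM) asks to maximize $|x|$ subject to all loads being at most 1. Its dual is fractional minimum vertex cover. In bipartite graphs, both optima equal the size $\nu$ of a maximum matching.

Algorithms must always output a feasible solution. A matching algorithm has ratio $\alpha$ if its expected value is at least $\mathrm{OPT}/\alpha$ on every graph. A covering algorithm has ratio $\alpha$ if its expected cost is at most $\alpha\,\mathrm{OPT}$.

After $k$ rounds, the output of a node or edge is a function of the random bits and of its *view*. We generously take the view to be the labeled subgraph induced by the nodes within distance $k+1$ of the node, or of an endpoint of the edge.

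We write $\|\cdot\|$ for the Euclidean norm and $\|r\|_S^2=r^{\mathsf T}Sr$.

## 4 Lower Bound

### 4.1 Overview

Take a path and decide by two bits whether its two end nodes are present. If exactly one is present, the path has a perfect matching. If both or neither are present, its two color classes differ in size. No node of a long path sees both bits, so the two cases look the same locally.

For a single path of length about $2k$, the imbalance is a $1/k$ fraction. In a product of $m$ paths, the imbalances add up like a random walk and reach $\sqrt m/k$. A graph with $n$ nodes has room for about $\log n/\log k$ factors.

### 4.2 The Lower Bound Graphs

Let $n\ge2(k+3)$, and set

$$p=k+2,\qquad m=\left\lfloor\frac{\ln(n/2)}{\ln(k+3)}\right\rfloor\ge1.$$

**Definition 4.1.** The *host graph* has left nodes $\{2,4,\dots,2p\}^m$ and right nodes $\{1,3,\dots,2p+1\}^m$. Two nodes are adjacent if they differ by exactly 1 in every coordinate. We add isolated nodes to reach $n$ nodes, and fix all identifiers.

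Let $\omega=(\omega_i^-,\omega_i^+)_{i\le m}$ be a vector of $2m$ bits. A right node $w$ is *inactive* if, for some $i$, either $w_i=1$ and $\omega_i^-=0$, or $w_i=2p+1$ and $\omega_i^+=0$. The graph $G_\omega$ is obtained from the host by deleting all edges at inactive nodes.

The choice of $m$ ensures that $p^m+(p+1)^m\le n$. We use two distributions on $\omega$. In both, the bits $\omega_i^-$ are independent and uniform. Under $\mathcal D_0$ we set $\omega_i^+=1-\omega_i^-$, and under $\mathcal D_1$ we set $\omega_i^+=\omega_i^-$.

**Lemma 4.1.** *Under $\mathcal D_0$, we always have $\nu(G_\omega)=p^m$. Under $\mathcal D_1$, we have $\nu(G_\omega)\le p^m\min\{1,Z\}$, where $Z=\prod_i(1+\xi_i/p)$ and the $\xi_i=2\omega_i^--1$ are independent uniform signs.*

*Proof.* There are $p^m$ left nodes and $\prod_i(p-1+\omega_i^-+\omega_i^+)$ active right nodes. This gives both upper bounds. Under $\mathcal D_0$, match each left node $v$ to the node $w$ with $w_i=v_i-1$ if $\omega_i^-=1$, and $w_i=v_i+1$ otherwise. These nodes are active and distinct. □

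### 4.3 Equality of Views

**Lemma 4.2.** *The expected value of the output of a $k$-round algorithm on $G_\omega$ is the same under $\mathcal D_0$ and $\mathcal D_1$.*

*Proof.* Fix an edge of the host, and let its output be 0 when it is absent. Its endpoints have $i$-th coordinates $j$ and $j+1$ for some $j$. Every node of its view then has $i$-th coordinate in $[j-k-1,\,j+k+2]$. This interval contains $2p$ integers, so it misses $1$ or $2p+1$.

The output therefore depends on only one bit of each pair $(\omega_i^-,\omega_i^+)$, and the edge determines which one. Under both distributions, these $m$ bits are independent and uniform. The same argument applies to the output of a node. Summing over all edges, or all nodes, proves the claim. □

### 4.4 Analysis

**Lemma 4.3.** *Let $s=\sqrt m/p$. Then $1/\mathbb E[\min\{1,Z\}]\ge\max\{1+s/30,\ e^{s^2/8}\}$.*

*Proof.* Since $\sqrt{1+z}+\sqrt{1-z}\le2-z^2/4$ for $|z|\le1$,

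$$\mathbb E[\min\{1,Z\}]\le\mathbb E\sqrt Z\le\left(1-\frac1{8p^2}\right)^m\le e^{-s^2/8}.$$

For $s\ge0.3$, this also implies the bound $1+s/30$.

Let $s<0.3$ and write $Z=1+S/p+R$ with $S=\sum_i\xi_i$. Distinct products of the $\xi_i$ are orthogonal, so $\mathbb ER^2\le e^{s^2}-1-s^2\le s^4$. From $\mathbb ES^2=m$ and $\mathbb ES^4\le3m^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{m/3}$. Hence $\mathbb E|Z-1|\ge s/\sqrt3-s^2\ge s/4$. As $\mathbb EZ=1$, we get

$$\mathbb E[\min\{1,Z\}]=1-\tfrac12\mathbb E|Z-1|\le1-s/8.\qquad\square$$

**Theorem 4.4.** *Let $n\ge2(k+3)$ and $m=\lfloor\ln(n/2)/\ln(k+3)\rfloor$. On bipartite graphs with $n$ nodes, every $k$-round algorithm for maximum matching or minimum vertex cover, integral or fractional, has ratio at least*

$$\max\left\{1+\frac{\sqrt m}{30(k+2)},\ \exp\left(\frac m{8(k+2)^2}\right)\right\}.$$

*Proof.* Let $\alpha$ be the ratio and $\mu$ the common expected value from Lemma 4.2. For matching, Lemma 4.1 gives $p^m/\alpha\le\mu\le p^m\,\mathbb E[\min\{1,Z\}]$. For vertex cover, it gives $p^m\le\mu\le\alpha p^m\,\mathbb E[\min\{1,Z\}]$. In both cases, Lemma 4.3 completes the proof. □

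**Theorem 4.5.** *For $1/n\le\varepsilon\le1$, a $(1+\varepsilon)$-approximation of any of these problems requires $\Omega(T)$ rounds, where*

$$T=\frac1\varepsilon\sqrt{\frac{\log n}{\log(\varepsilon^{-1}\log n)}}.$$

*Proof.* In this range, $T=O(n)$ and $T=\Omega(\sqrt{\log n/\log\log n})$. Let $n$ be large and $k=\lfloor c_0T\rfloor$ for a small constant $c_0$. Then $n\ge2(k+3)$ and $\ln(k+3)=O(\log(\varepsilon^{-1}\log n))$. Thus $\sqrt m=\Omega(\varepsilon T)$, and the ratio in Theorem 4.4 is $1+\Omega(\varepsilon/c_0)$. This exceeds $1+\varepsilon$ if $c_0$ is small enough. □

**Remark:** The proof uses only that the distribution of a single output is determined by its view. It therefore remains valid if the nodes share their random bits and know the host graph in advance.

## 5 Fast Distributed Matching Algorithm

### 5.1 Overview

Clustering loses a $(\log n)/k$ fraction of the optimum because it discards the edges between clusters. We instead keep these edges and run an accelerated gradient method on the whole graph. Small clusters of diameter $O(B)$ enforce nonnegativity, at a cost of $O(B)$ rounds per step. A preconditioner of the same radius lets each step make correspondingly more progress.

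The running time depends on the distance from the starting point to an optimum, measured as electrical energy. The main point is that conductances can be chosen locally so that this energy is $O(\log n/\log k)$ per node.

Let $n$ be sufficiently large and $\ln^5n\le k\le n$. We set

$$\ell=\ln n,\quad q=k^{1/35},\quad d=\frac{\ell}{\ln q},\quad \eta=\frac{\sqrt d}{k},\quad B=\ell q^3,\quad\Lambda=\ell qB^2.$$

We will use that $\ln q\ge2$, that $1\le d\le\ell$, and that $\ell\Lambda=\ell^4q^7\le k$. The goal is a ratio of $1+O(\eta)$.

**Algorithm 1**

1. Pass to the bipartite double cover and shrink it (Lemma 5.2).
2. Form small clusters and the split graph (Section 5.2).
3. Form large clusters, which choose conductances $a$ and a starting point $c$ (Lemma 5.6).
4. Perform $\lceil k/B\rceil$ accelerated steps (Lemma 5.7).
5. Remove the remaining residual and scale to a feasible solution (Lemmas 5.8 and 5.3).

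### 5.2 Preparing the Graph

We use the exponential shift clustering of [18]; the bound on neighborhoods is from [19]. Truncating the shifts makes the running time hold in the worst case.

**Lemma 5.1.** [18, 19] *Let $1/n\le\beta\le1$. In $O(\ell/\beta)$ rounds, a graph with at most $2n$ nodes can be partitioned at random into clusters of weak diameter $O(\ell/\beta)$, such that the closed neighborhood of each node meets at most $1+\beta$ clusters in expectation.*

In particular, each edge joins two different clusters with probability at most $\beta$.

The double cover of the input has nodes $v',v''$ for each node $v$, and edges $u'v''$ and $v'u''$ for each edge $uv$. Its matching number is twice the FMM optimum of the input. Averaging the two copies of each edge maps its fractional matchings back to the input at half their value. We may therefore assume a bipartite graph with known sides and at most $2n$ nodes.

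**Lemma 5.2.** *In $O(\ell)$ rounds, one can find a subgraph $G=(V,E)$ without isolated nodes that has the same matching number $\nu$ and satisfies $\mathbb E|V|\le4\nu$.*

*Proof.* See Appendix A.1. □

From now on we condition on $G$ and write $N=|V|$. Let $A$ be the signed incidence matrix, so that $(Ax)_v$ is $x(v)$ on the left and $-x(v)$ on the right. Let $b_v$ be $1$ on the left and $-1$ on the right. Define

$$\operatorname{def}(x)=\|Ax-b\|_1,\qquad\phi(x)=\|Ax-b\|^2+\operatorname{def}(x).$$

**Lemma 5.3.** *There is an $x^*\ge0$ with loads at most 2 such that every $x\ge0$ satisfies $\operatorname{def}(x)\ge\operatorname{def}(x^*)$ and*

$$\phi(x)-\phi(x^*)\ge\|A(x-x^*)\|^2+\operatorname{def}(x)-\operatorname{def}(x^*).$$

*Moreover, every $x\ge0$ can be turned in one round into a fractional matching of value at least $\nu-\frac12(\operatorname{def}(x)-\operatorname{def}(x^*))$.*

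*Proof.* See Appendix A.2. □

Apply Lemma 5.1 with $\beta=q^{-3}$ to obtain *small clusters* of diameter $O(B)$. Assign each edge to the cluster of its left endpoint. Replace each right node by one copy for each cluster to which one of its edges is assigned. A left node counts as its own single copy.

The resulting *split graph* $\hat G$ has the edge set $E$. It is a disjoint union of *blocks*, one per small cluster. Its number of nodes $\hat N\le n^3$ satisfies $\mathbb E[\hat N-N]\le q^{-3}N$. Let $\hat A$ be its signed incidence matrix, and let $\Sigma$ be the matrix that sums over the copies of each node. Then $A=\Sigma\hat A$.

For conductances $a\ge0$, we write

$$L_a=A\operatorname{diag}(a)A^{\mathsf T},\qquad\hat L_a=\hat A\operatorname{diag}(a)\hat A^{\mathsf T},\qquad\hat K_a=\hat L_a+B^{-2}I.$$

### 5.3 Choosing the Conductances

In the next two lemmas, $\hat A$ and $\hat L_a$ refer to a subgraph of $\hat G$ with $h$ nodes. The *energy* of a node vector $r$ is

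$$\mathcal R_a(r)=\sup_g\left(2\langle g,r\rangle-g^{\mathsf T}\hat L_ag\right).$$

It is a positive quadratic form on the range of $\hat L_a$. It decreases as $a$ increases, and it is at least $\|r\|^2_{\hat K_a^{-1}}$.

Let $X\ge0$ be a random edge vector that takes finitely many values, all with loads at most 2. Put $c=\mathbb EX$, and ignore the edges with $c_e=0$. The heat kernel $P_t=e^{-t\hat L_c}$ is symmetric and stochastic. For $e=uv$ and $t>0$, define

$$\delta_t(e)=\sum_w\frac{(P_t(u,w)-P_t(v,w))^2}{P_t(u,w)+P_t(v,w)},\qquad\sigma(t)=\sum_ec_e\delta_t(e),$$

where terms $0/0$ are omitted.

**Lemma 5.4.** *The following hold.*

1. $\int_0^\infty\sigma(t)\,dt\le\frac12h\ln h$.
2. $\mathbb E\,\mathcal R_c(\hat AX)\le2h\ln h$.
3. *If $x\ge0$ has loads at most 2 and is supported on edges with $\delta_t(e)\le1$, then $\mathcal R_c(P_t\hat Ax)\le8t\sum_ex_e\delta_t(e)$.*

*Proof.* The entropy $H(t)=-\sum_{u,w}P_t(u,w)\ln P_t(u,w)$ starts at 0 and never exceeds $h\ln h$. Its derivative is

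$$H'(t)=\sum_{uv}c_{uv}\sum_w\big(P_t(u,w)-P_t(v,w)\big)\ln\frac{P_t(u,w)}{P_t(v,w)}.$$

The inequality $(y-z)\ln(y/z)\ge2(y-z)^2/(y+z)$ gives $H'\ge2\sigma$, which proves the first claim.

For the second claim, we have $(P_t\hat AX)(w)=\sum_{uv}X_{uv}(P_t(u,w)-P_t(v,w))$, with $u$ the left endpoint. The load bound gives $\sum_{uv}X_{uv}(P_t(u,w)+P_t(v,w))\le2$. Applying Cauchy–Schwarz and summing over $w$,

$$\|P_t\hat AX\|^2\le2\sum_eX_e\delta_t(e).$$

Now use $\mathcal R_c(r)=2\int_0^\infty\|P_tr\|^2dt$, take expectations, and apply the first claim.

For the third claim, fix $g$. Let $\mu_u$ and $V_u$ be the mean and variance of $g$ under $P_t(u,\cdot)$. Subtracting $(\mu_u+\mu_v)/2$ from $g$ and applying Cauchy–Schwarz gives

$$(\mu_u-\mu_v)^2\le\delta_t(uv)\left(V_u+V_v+\tfrac12(\mu_u-\mu_v)^2\right).$$

If $\delta_t(uv)\le1$, it follows that $(\mu_u-\mu_v)^2\le2\delta_t(uv)(V_u+V_v)$. Also, $\sum_uV_u=\|g\|^2-\|P_tg\|^2\le2t\,g^{\mathsf T}\hat L_cg$. Therefore

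$$\langle g,P_t\hat Ax\rangle^2=\Big(\sum_{uv}x_{uv}(\mu_u-\mu_v)\Big)^2\le8t\Big(\sum_ex_e\delta_t(e)\Big)\,g^{\mathsf T}\hat L_cg,$$

and the claim follows from the definition of $\mathcal R_c$. □

The second claim bounds the energy by $O(\log n)$ per node. We gain the factor $\log k$ by selecting a time scale at which the entropy grows slowly.

**Lemma 5.5.** *There are conductances $a$ with $0\le a\le2qc$ and $|a|\le2h$ such that $r=\hat A(X-c)$ satisfies*

$$\mathbb E\,\mathcal R_a(r)\le144\,dh+2\ell q^2\,\mathbb E\|r\|^2.$$

*Proof.* We have $\ln h\le3\ell$, and the integral of $dt/t$ over $[\ell q,\ell q^2]$ is $\ln q$. By Lemma 5.4(1), some $t$ in this interval satisfies $t\sigma(t)\le\frac32dh$.

Call an edge *bad* if $\delta_t(e)>1$, and *good* otherwise. Split $X=X^{g}+X^{b}$ accordingly, and let $c^b=\mathbb EX^b$. Then $|c^b|\le\sigma(t)\le h/q$. Since $|c|\le h$, the vector $a=c+qc^b$ satisfies the two stated constraints.

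Because $(1-e^{-z})^2\le z$ for $z\ge0$, every node vector $r'$ satisfies

$$\mathcal R_c\big((I-P_t)r'\big)\le t\|r'\|^2.\tag{1}$$

Write $P_t\hat AX=P_t\hat AX^g+\hat AX^b-(I-P_t)\hat AX^b$. We bound the expected energy $\mathcal R_a$ of each term.

- For the first term, $a\ge c$ and Lemma 5.4(3) give $8t\sigma(t)\le12dh$.
- For the second, we use $a\ge qc^b$ and apply Lemma 5.4(2) to $X^b$. This gives $2h\ln h/q\le6dh$.
- For the third, (1) and $\|\hat AX^b\|^2\le4|X^b|$ give $4t\sigma(t)\le6dh$.

Hence $\mathbb E\,\mathcal R_a(P_t\hat AX)\le3\cdot24\,dh$. Subtracting the mean does not increase the expectation of a positive quadratic form, so $\mathbb E\,\mathcal R_a(P_tr)\le72dh$. Finally, write $r=P_tr+(I-P_t)r$ and apply (1). □

Lemma 5.5 treats a known distribution. By the minimax theorem, the nodes can prepare for all candidates for $x^*$ at once.

**Lemma 5.6.** *In $O(k)$ rounds, the nodes can compute edge vectors $a,c$ with $0\le a\le2qc$ and $|a|\le2\hat N$ such that*

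$$\|\hat A(x^*-c)\|^2_{\hat K_a^{-1}}=O(W),\qquad\phi(c)-\phi(x^*)=O(W/\Lambda).$$

*Here $W\ge d\hat N$ is a random variable with $\mathbb EW=O(dN)$.*

*Proof.* Form *large clusters* by Lemma 5.1 with $\beta=1/\Lambda$. This takes $O(\ell\Lambda)=O(k)$ rounds. Set $a=c=0$ on the edges between large clusters.

Fix a large cluster $Q$. Let $h_Q$ be the number of copies of its nodes in $\hat G$. Let $\mathcal X_Q$ be the set of nonnegative vectors on the edges inside $Q$ with loads at most 2 in $G$. Restricting all matrices and $\phi$ to $Q$, define

$$\Psi(a,c;x)=\|\hat A(x-c)\|^2_{\hat K_a^{-1}}+\Lambda\big(\phi(c)-\phi(x)\big).$$

The pair $(a,c)$ ranges over the compact convex set given by $c\in\mathcal X_Q$, $0\le a\le2qc$, and $|a|\le2h_Q$. The function $\Psi$ is continuous and convex in $(a,c)$, since its first term is a supremum of affine functions.

Let $X$ take finitely many values in $\mathcal X_Q$. Choose $c=\mathbb EX$, and take $a$ from Lemma 5.5. At most $h_Q-|Q|$ nodes have several copies, and the copies of one such node contribute at most 8 to $\|\hat A(X-c)\|^2$. Thus

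$$\|\hat A(X-c)\|^2\le\|A(X-c)\|^2+8(h_Q-|Q|).$$

Furthermore, $\mathbb E\phi(X)-\phi(c)\ge\mathbb E\|A(X-c)\|^2$ and $\Lambda\ge2\ell q^2$. It follows that

$$\mathbb E\,\Psi(a,c;X)\le W_Q:=144\,dh_Q+16\ell q^2(h_Q-|Q|).$$

By the minimax theorem, each finite subset of $\mathcal X_Q$ admits one pair $(a,c)$ with $\Psi\le W_Q$ on that subset. By compactness, one pair works for all of $\mathcal X_Q$. The cluster gathers its topology and computes such a pair.

Let $x^\circ$ be $x^*$ with the edges between large clusters set to zero. Put $\gamma=|x^*-x^\circ|$ and $W=\sum_QW_Q+\Lambda\gamma$. Since $\mathbb E\gamma\le N/\Lambda$ and $\ell/q\le d$, we have $\mathbb EW=O(dN)$.

Insert the restrictions of $x^\circ$ into $\Psi$ and sum over all $Q$. As $\phi(x^\circ)\le\phi(x^*)+6\gamma$, we obtain

$$\|\hat A(x^\circ-c)\|^2_{\hat K_a^{-1}}+\Lambda\big(\phi(c)-\phi(x^*)\big)\le6W.$$

Both terms are nonnegative by Lemma 5.3. Finally, $\|\hat A(x^*-x^\circ)\|^2_{\hat K_a^{-1}}\le4B^2\gamma\le4W$, and the triangle inequality completes the proof. □

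### 5.4 The Iteration

Let $D$ be the diagonal matrix in which $D_{vv}$ is $a(v)$ plus the number of copies of $v$. Put $K=L_a+B^{-2}D$. Then

$$\operatorname{tr}D\le5\hat N,\qquad B^{-2}I\preceq B^{-2}D\preceq K\preceq3D,\qquad\Sigma\hat K_a\Sigma^{\mathsf T}\preceq K.$$

With the formula $\|r\|^2_{S^{-1}}=\max_g(2\langle g,r\rangle-g^{\mathsf T}Sg)$, these imply

$$\|\Sigma z\|_{K^{-1}}\le\|z\|_{\hat K_a^{-1}},\qquad\|s\|_{K^{-1}}\le B\|s\|.\tag{2}$$

For $0<\xi\le1/2$, Chebyshev approximation [22] gives a polynomial $p_\xi$ of degree $O(B\log(1/\xi))$ with $1-\xi\le\tau p_\xi(\tau)\le1$ for all $\tau\in[B^{-2},3]$. Define

$$M_\xi=D^{-1/2}\,p_\xi(D^{-1/2}KD^{-1/2})\,D^{-1/2}.$$

Then $(1-\xi)K^{-1}\preceq M_\xi\preceq K^{-1}$. Multiplying a vector by $M_\xi$ takes $O(B\log(1/\xi))$ rounds.

Our variables are pairs $y=(z,s)$, where $z$ lies in the closed cone $\{\hat Ax:x\ge0\}$ and $s\in\mathbb R^V$. With $\kappa=16/(\eta B^2)$, define

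$$F(y)=\frac\kappa2\|\Sigma z-b-s\|^2_{M_{1/2}},\qquad\Phi(y)=F(y)+\|s\|_1,\qquad\|y\|_*^2=\|z\|^2_{\hat K_a^{-1}}+B^2\|s\|^2.$$

Start from $y_0=\zeta_0=(\hat Ac,\,Ac-b)$ and $\theta_0=1$. Let $\theta_j\in(0,1)$ solve $(1-\theta_j)/\theta_j^2=1/\theta_{j-1}^2$. One accelerated step is

$$\begin{aligned}\bar y_j&=(1-\theta_j)y_j+\theta_j\zeta_j,\\ \zeta_{j+1}&=\arg\min_{\zeta=(z,s)}\left\{\langle\nabla F(\bar y_j),\zeta\rangle+\|s\|_1+\kappa\theta_j\|\zeta-\zeta_j\|_*^2\right\},\\ y_{j+1}&=(1-\theta_j)y_j+\theta_j\zeta_{j+1}.\end{aligned}$$

**Lemma 5.7.** *The first $J=\lceil k/B\rceil$ steps take $O(k)$ rounds, and $\Phi(y_J)\le\operatorname{def}(x^*)+O(\eta W/d)$.*

*Proof.* A gradient requires one multiplication by $M_{1/2}$. The cone is a product over the blocks, and $\hat K_a$ is block diagonal. The minimization therefore separates into one problem per block for $z$, and one per node for $s$. Each step thus takes $O(B)$ rounds.

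By (2), all $y,y'$ satisfy

$$F(y')\le F(y)+\langle\nabla F(y),y'-y\rangle+\kappa\|y'-y\|_*^2.\tag{3}$$

The standard analysis of the method, recalled in Appendix A.3, then gives

$$\Phi(y_J)\le\Phi(y^*)+4\kappa\|y^*-y_0\|_*^2/J^2\tag{4}$$

for every feasible $y^*$. Take $y^*=(\hat Ax^*,\,Ax^*-b)$, so that $\Phi(y^*)=\operatorname{def}(x^*)$. Lemmas 5.3 and 5.6, together with $B^2\le\Lambda$, give $\|y^*-y_0\|_*^2=O(W)$. The error term is therefore $O(W/(\eta k^2))=O(\eta W/d)$. □

### 5.5 Analysis

The residual $\Sigma z-b-s$ is small only in the norm of $K^{-1}$. We remove most of it with an electrical flow. To make room for this flow, we mix in a small multiple of $c$.

**Lemma 5.8.** *In $O(k)$ further rounds, the nodes can compute $x'\ge0$ with $\operatorname{def}(x')\le\operatorname{def}(x^*)+O(\eta W/d)$.*

*Proof.* Let $y_J=(z,s)$. The blocks choose $x\ge0$ with $\hat Ax=z$. Put

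$$r=Ax-b-s,\qquad\mathcal E=\|r\|^2_{K^{-1}},\qquad g=M_{1/B}\,r,\qquad f=\operatorname{diag}(a)A^{\mathsf T}g.$$

Computing $g$ and $f$ takes $O(B\log B)=O(k)$ rounds.

The bounds on $p_{1/B}$ give $g^{\mathsf T}Kg\le\mathcal E$ and $\|r-Kg\|^2_{D^{-1}}\le3\mathcal E/B^2$. The former implies

$$\sum_{e:\,a_e>0}f_e^2/a_e\le\mathcal E,\qquad\|B^{-2}Dg\|^2_{D^{-1}}\le\mathcal E/B^2.$$

Since $r-Af=(r-Kg)+B^{-2}Dg$, Cauchy–Schwarz yields

$$\|r-Af\|_1\le\sqrt{5\hat N}\cdot\frac{3\sqrt{\mathcal E}}B\le12\eta\hat N+\frac{\mathcal E}{\eta B^2}.$$

Let $\lambda=\eta qB^2$. Then $\lambda\le\ell^{5/2}q^7/k\le1/2$. Define $x'$ by replacing the negative entries of $(1-\lambda)(x-f)+\lambda c$ with zero.

Only an edge with $a_e>0$ can have a negative entry. As $a_e\le2qc_e$, the absolute value of this entry is at most

$$|f_e|-\lambda c_e\le\frac{f_e^2}{4\lambda c_e}\le\frac{qf_e^2}{2\lambda a_e}.$$

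The replacements therefore raise $\operatorname{def}$ by at most $q\mathcal E/\lambda=\mathcal E/(\eta B^2)$. Using $A(x-f)-b=s+(r-Af)$, we obtain

$$\operatorname{def}(x')\le(1-\lambda)\|s\|_1+\lambda\operatorname{def}(c)+12\eta\hat N+\frac{2\mathcal E}{\eta B^2}.$$

The last term equals $\kappa\mathcal E/8$, which is at most $(1-\lambda)F(y_J)$. Hence

$$\operatorname{def}(x')\le(1-\lambda)\Phi(y_J)+\lambda\operatorname{def}(c)+12\eta\hat N.$$

By Lemmas 5.3 and 5.6, $\operatorname{def}(c)\le\operatorname{def}(x^*)+O(W/\Lambda)$. We also have $\lambda/\Lambda=\eta/\ell\le\eta/d$ and $\hat N\le W/d$. Lemma 5.7 now gives the claim. □

**Theorem 5.9.** *For $\ln^5n\le k\le n$, FMM can be approximated on every graph with $n$ nodes in $O(k)$ rounds, with ratio*

$$1+O\left(\frac1k\sqrt{\frac{\log n}{\log k}}\right).$$

*Proof.* For bounded $n$, the nodes solve the problem exactly. Otherwise, run Algorithm 1. By Lemmas 5.8 and 5.3, it yields a fractional matching of value at least $\nu-O(\eta W/d)$. By Lemmas 5.6 and 5.2, the expected loss is $O(\eta\,\mathbb EN)=O(\eta\nu)$. Every stage takes $O(k)$ rounds. □

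**Remark:** Each edge can compute the expectation of its output from its view, and these expectations form a fractional matching. Theorem 5.9 therefore also holds deterministically.

## 6 Integral Matchings and Tight Bounds

**Lemma 6.1.** *In a bipartite graph, a fractional matching with at most $S$ nonzero entries can be rounded to a matching in $O(1/\eta)$ rounds, with expected loss $O(\eta S)$. The bipartition need not be known.*

*Proof.* See Appendix A.4. □

**Theorem 6.2.** *Let $1/n\le\varepsilon\le\ln^{-5}n$. The round complexity of a $(1+\varepsilon)$-approximation in expectation is*

$$\Theta\left(\frac1\varepsilon\sqrt{\frac{\log n}{\log(1/\varepsilon)}}\right),$$

*both for fractional matching in general graphs and for integral matching in bipartite graphs.*

*Proof.* In this range, $\log(\varepsilon^{-1}\log n)=\Theta(\log(1/\varepsilon))$, so Theorem 4.5 gives the lower bound.

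For the upper bound, let $k=\lceil C\varepsilon^{-1}\sqrt{\ln n/\ln(1/\varepsilon)}\,\rceil$ for a large constant $C$. If $k>n$, each component solves the problem exactly in $O(n)$ rounds. Otherwise $\ln^5n\le1/\varepsilon\le k\le n$, and Theorem 5.9 applies with $\eta=O(\varepsilon/C)$.

For integral matching, each block first shifts weight alternately around cycles until its part of the fractional matching is supported on a forest. This preserves all loads and leaves at most $\hat N$ nonzero entries, where $\mathbb E\hat N=O(\nu)$. We map the result back to the input graph and apply Lemma 6.1. This takes $O(1/\eta)=O(k)$ rounds and loses $O(\eta\nu)$ in expectation. □

## 7 Conclusions

For $\ln^5n\le k\le n/2-3$, the best ratio that $O(k)$ rounds achieve for fractional or bipartite matching is now known up to constant factors in the time and the error. Products of paths are worst-case instances in this range.

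Three questions remain. For constant $\varepsilon$, the complexity is still open: our algorithm needs clusters that cut few edges, and these have radius at least logarithmic in general. Our upper bound does not cover integral matching in non-bipartite graphs. Finally, our lower bound holds for fractional vertex cover, but we have not proved a matching upper bound for that problem.

## A Appendix

### A.1 Proof of Lemma 5.2

Apply Lemma 5.1 with $\beta=1$. For a cluster $Y$, let $E_Y$ be the set of edges whose left endpoint lies in $Y$. The cluster computes a maximum matching $M_Y$ of $E_Y$ and deletes those of its left nodes that $M_Y$ does not cover.

Consider any matching of the graph, and let $U$ be the set of right nodes that it covers by edges of $E_Y$. The Mendelsohn–Dulmage theorem states that, in a bipartite graph, a matchable set of left nodes and a matchable set of right nodes are covered by one common matching. Some matching in $E_Y$ thus covers both $U$ and the retained left nodes. It covers no other left node, since $M_Y$ is maximum. We can therefore rematch $U$ to retained nodes. Doing so in every cluster shows that $\nu$ is unchanged.

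Let $C$ be a vertex cover of size $\nu$. Each edge of $M_Y$ contains a distinct node of $C$ whose closed neighborhood meets $Y$. The expected number of retained left nodes is thus at most $2\nu$. Repeat the procedure for the right side of the remaining graph, and delete isolated nodes. □

### A.2 Proof of Lemma 5.3

Let $x^*$ minimize $\|Ax-b\|^2$ over $x\ge0$. Since $Ax^*$ is the projection of $b$ onto a closed convex cone,

$$\|Ax-b\|^2\ge\|Ax^*-b\|^2+\|A(x-x^*)\|^2.$$

This is the stated inequality for $\phi$.

Put $g_v=x^*(v)-1\ge-1$. Optimality means that $g_u+g_v\ge0$ on every edge, with equality where $x^*_{uv}>0$. Hence $g_v\le1$ for all $v$, which bounds the loads by 2. The signs $\chi_v=\operatorname{sgn}g_v$ satisfy the same inequalities and equalities. For every $x\ge0$, it follows that

$$\operatorname{def}(x)\ge\sum_v\chi_v(x(v)-1)\ge-\sum_v\chi_v=\operatorname{def}(x^*).$$

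Taking $x$ to be a maximum matching gives $\operatorname{def}(x^*)\le N-2\nu$.

Finally, divide each $x_{uv}$ by $\max\{1,x(u),x(v)\}$. The result is feasible, and its value is at least

$$|x|-\sum_v\max\{0,x(v)-1\}=\tfrac12\big(N-\operatorname{def}(x)\big).\qquad\square$$

### A.3 Proof of Inequality (4)

Let $\Phi_j\le\Phi$ be obtained from $\Phi$ by linearizing $F$ at $\bar y_j$. We have $y_{j+1}-\bar y_j=\theta_j(\zeta_{j+1}-\zeta_j)$. By (3) and convexity,

$$\Phi(y_{j+1})\le(1-\theta_j)\Phi(y_j)+\theta_j\left[\Phi_j(\zeta_{j+1})+\kappa\theta_j\|\zeta_{j+1}-\zeta_j\|_*^2\right].$$

The point $\zeta_{j+1}$ minimizes the strongly convex function in brackets. The bracket is therefore at most

$$\Phi(y^*)+\kappa\theta_j\left(\|y^*-\zeta_j\|_*^2-\|y^*-\zeta_{j+1}\|_*^2\right).$$

Subtract $\Phi(y^*)$, divide by $\theta_j^2$, and sum over $j<J$. The recursion for $\theta_j$ makes the sum telescope to

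$$\Phi(y_J)-\Phi(y^*)\le\kappa\theta_{J-1}^2\|y^*-y_0\|_*^2.$$

The same recursion gives $1/\theta_j\ge1/\theta_{j-1}+1/2$, so $\theta_{J-1}\le2/J$. □

### A.4 Proof of Lemma 6.1

Let $j_0=\lceil\log_2(1/\eta)\rceil$. Round all entries down to multiples of $2^{-j_0}$, which loses at most $\eta S$. Then perform the following phase for $j=j_0,\dots,1$.

Call an edge *odd* if its value is an odd multiple of $2^{-j}$. Each node pairs up its odd edges, leaving at most one unpaired. The pairs link the odd edges into trails. Closed trails have even length, because the graph is bipartite.

Every odd edge draws a random rank and a uniform sign. It finds the edge of least rank within distance $\rho_j=\lceil2^{-j/2}/\eta\rceil$ on its trail. It adopts that edge's sign, reversed if the distance is odd. Whenever two paired edges both adopt $+$, both change to $-$. Each odd edge then adds $2^{-j}$ times its final sign to its value.

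Afterwards, all values are nonnegative multiples of $2^{-j+1}$. No pair increases the load of its node. A node with an unpaired edge had load at most $1-2^{-j}$. The solution thus stays feasible, and its support does not grow.

The adopted signs are uniform, so an expected loss arises only from the changes to $-$. Two paired edges that select the same edge of least rank adopt opposite signs. Their two search windows either coincide, or have a union of more than $\rho_j$ edges of which at most two are not shared. A conflict therefore has probability at most $2/\rho_j$.

There are at most $S$ pairs, and each conflict costs at most $4\cdot2^{-j}$. The phase thus loses at most $8\eta S\,2^{-j/2}$ in expectation. Summing over $j$ gives a loss of $O(\eta S)$ and a running time of $O(\sum_j\rho_j)=O(1/\eta)$. □
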